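\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\GG}{\mathbb G}
\newcommand{\MM}{\mathbb M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm d}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\La}{\Lambda}

\title{The Likelihood Ratio of Score-based Generative Modeling:\\ Sharp Moment Bounds without Smoothness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

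\begin{document}
\maketitle

\begin{abstract}
We determine which moments of the likelihood ratio between the reverse diffusion and its discretization can be bounded with no assumption on the data. The threshold is the variance. For every order $\al<2$, the R\'enyi divergence between the two path laws is $O(d\La^2/N)$ once the number of steps satisfies $N\gtrsim d\La^2/(2-\al)^2$. Here $\La\asymp T+\log(1/\delta)$, with horizon $T$ and early stopping time $\delta$. This is the optimal rate already for the KL divergence. At order $2$ the divergence can be infinite with exact scores. Above order $2$, even a fair coin needs $\Omega(1/\delta)$ steps. For the DDPM sampler we locate the critical order by an explicit recursion; on long geometric grids of relative step $h$ it is $2/(1+\sqrt h)$. We also give one distribution on the line for which Novikov's condition fails at every step size, and show that the condition holds for all data on fine grids once its constant $1/2$ is lowered below $1/8$, which is sharp.
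\end{abstract}

\section{Introduction}

Score-based generative modeling (SGM) produces samples by simulating the reversal of a noising diffusion on a time grid \cite{HJA,Song}. Many of its guarantees are statements about a single random variable, the likelihood ratio $\rho$ between the exact reverse process and its discretization. Chen, Lee and Lu \cite{CLL} bound the discretization energy that gives the mean of $\log\rho$. Their bound holds for any data with a second moment, and their number of steps depends only logarithmically on the smoothness $1/\delta$. They note that Novikov's condition, the usual route to exponential moments of $\log\rho$, might fail, and they build their proof to avoid it.

We ask how much exponential integrability is really present. \emph{Which moments of $\rho$ obey a bound that, like theirs, uses no regularity of the data?} The question has a concrete meaning, because $\rho$ is the importance weight used to debias diffusion samplers and to estimate normalizing constants \cite{ZC,VGD}. Its moments govern the accuracy of those estimators, and they say how badly the sampler can underweight a rare set of trajectories. We find a sharp transition. All moments of order below two are as well behaved as the KL divergence, and the variance is not.

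\subsection{Background and Our Setting}

\paragraph{General Framework.}
Let $P$ be any probability measure on $\RR^d$. The forward process is $\dd x_t=-\frac12x_t\,\dd t+\dd w_t$ with $x_0=X\sim P$. Write $p_t$ for the density of $x_t$ and $\sigma_t^2=1-e^{-t}$. Fix $T\ge2$ and $0<\delta\le\frac12$, and consider
\begin{equation}\label{reverse}
\dd y_r=\big(\tfrac12y_r+b_r\big)\dd r+\dd w_r,\qquad y_0\sim p_T,\qquad 0\le r\le T-\delta .
\end{equation}
The reverse process has $b_r=\nabla\log p_{T-r}(y_r)$. We call its path law $\PP$.

\paragraph{Time Discretization.}
Take a grid $T=t_0>t_1>\dots>t_N=\delta$, indexed in the order of sampling. For $t=T-r\in(t_{k+1},t_k]$ we replace $b_r$ by one of the following.
\begin{itemize}
\item The exponential integrator, as in \cite{CLL}, freezes the score: $\hat b_r=\nabla\log p_{t_k}(y_{T-t_k})$.
\item DDPM \cite{HJA}, with the posterior variance, freezes the denoiser: $\hat b_r=(e^{-t/2}m_k-y_r)/\sigma_t^2$, where $m_k=\EE[X\mid x_{t_k}=y_{T-t_k}]$.
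\end{itemize}
We call the resulting path law $\QQ$. Except in Corollary~\ref{cor:full}, the scores are exact and $\QQ$ starts from $p_T$, so discretization is the only error. We measure the grid by the signal-to-noise ratio:
\[
s_k=\frac1{e^{t_k}-1},\qquad \eta_k=s_{k+1}-s_k,\qquad h=\max_k\frac{\eta_k}{s_{k+1}},\qquad S=s_N,\qquad \La=\log\frac S{s_0}.
\]
Thus $S\asymp1/\delta$ and $2\le\La\asymp T+\log(1/\delta)$. We always assume $h\le\frac12$. A grid is \emph{regular} if $\eta_k/s_{k+1}\ge h/2$ for all $k$, and then $h\asymp\La/N$. Since $\eta_k/s_{k+1}=(1-e^{-(t_k-t_{k+1})})/\sigma_{t_k}^2$, the exponentially decreasing steps $t_k-t_{k+1}=c\min\{t_k,1\}$ of \cite{CLL} are regular for $c\le\frac13$.

\paragraph{The Likelihood Ratio.}
Our objects are
\[
\rho=\frac{\dd\PP}{\dd\QQ},\qquad D_\al(\PP\|\QQ)=\frac{\log\EE_\QQ\,\rho^\al}{\al-1},\qquad \cA=\int_0^{T-\delta}\|b_r-\hat b_r\|^2\,\dd r .
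\]
The two laws are always equivalent, and $\KL(\PP\|\QQ)=\frac12\EE_\PP\cA$. Novikov's condition is $\EE_\PP\,e^{\cA/2}<\infty$.

\subsection{Related Work}

The closest papers are \cite{CCL} and \cite{CLL}. Both get around Novikov's condition, the first by an approximation argument and the second by a differential inequality that needs the condition only on short time intervals. Neither decides whether it holds. The bound $\EE_\PP\cA\lesssim d^2\La^2/N$ of \cite{CLL} was improved to $d\La^2/N$ by Benton et al.\ \cite{BDDD}; see also \cite{CDG}. We use a conditional form of the argument of \cite{BDDD}. For the law of the output alone, faster KL rates are known \cite{JZ,JZL}, but they do not control $\rho$.

Stronger divergences between the output and the data have also been studied. Lee, Lu and Tan \cite{LLT} use $\chi^2$ estimates on the way to guarantees in weaker metrics, and Liu et al.\ \cite{Liu} analyze the R\'enyi error of DDPM. High-probability estimates for the likelihood ratio of a DDPM step appear in \cite[Appendix E]{CCDR}. Gao and Jiao \cite{GJ} prove distribution-free regularity bounds for the score using posterior exponential moments and a maximal inequality. We use both tools; the new feature of our potential is its moving center. We know of no earlier bound on a moment of $\rho$ of order above one that is uniform over all data.

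That rare paths can dominate the variance of an importance sampler is a known phenomenon in rare-event simulation \cite{GW}. Dupuis and Wang \cite{DW} analyze it as a game against an adversarial drift. Our lower bounds follow that viewpoint.

\subsection{Our Contributions}

Table~\ref{table} summarizes the results.

\begin{table}[h]
\centering\small
\caption{Steps needed for $D_\al(\PP\|\QQ)\le\epsilon\le1$ with exact scores. Constants may depend on $\al$. The lower bounds hold under the grid conditions of Theorem~\ref{thm:above}.}\label{table}
\medskip
\begin{tabular}{l|l|c|l}
Order & Data & Steps & Reference\\\hline
KL & finite second moment & $O(d^2\La^2/\epsilon)$ & \cite{CLL}\\
KL & finite second moment & $O(d\La^2/\epsilon)$ & \cite{BDDD}\\\hline
$1<\al<2$ & arbitrary & $O(d\La^2/\epsilon)$ & Theorem~\ref{thm:below}\\
$\al\ge2$ & exponential tails & divergence can be $\infty$ & Theorem~\ref{thm:above}\\
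$\al>2$ & two points $\pm R$ & $\Omega(R^2/\delta)$ & Theorem~\ref{thm:above}
\end{tabular}
\end{table}

\paragraph{Below order two.} The linear dependence on $d$ and the logarithmic dependence on $1/\delta$ extend from KL to every order $\al<2$. No tail or moment condition is needed.

\paragraph{Order two and above.} The importance weights can have infinite variance. Above order two, the dependence on $1/\delta$ becomes linear even for bounded data. For DDPM our upper and lower bounds meet grid by grid.

\paragraph{Novikov's condition.} It fails, and the critical constant is $1/8$.

\subsection{Notations}

The symbols $c,C$ denote positive universal constants that may change from line to line. An unmarked $\EE$ is taken under $\PP$. We write $\beta=\al-1$, so that $\EE_\QQ\rho^\al=\EE\rho^\beta$. A distribution has \emph{exponential tails} if $\EE e^{\lambda\|X\|}<\infty$ for some $\lambda>0$. We often use $\eta_k\le2hs_k$ and $\La/2\le\sum_k\eta_k/s_{k+1}\le\La$.

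\section{Main Results}

Each statement applies to both schemes unless it names one.

\subsection{Results for General Distributions below Order Two}

\begin{theorem}\label{thm:below}
Let $1<\al<2$ and $h\le c(2-\al)^2/(d\La)$. For every probability measure $P$ on $\RR^d$,
\[
D_\al(\PP\|\QQ)\le C\,d\La h .
\]
In particular, on a regular grid, $N=O\big(d\La^2/\min\{\epsilon,(2-\al)^2\}\big)$ steps give $D_\al(\PP\|\QQ)\le\epsilon$.
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item The rate $d\La^2/N$ cannot be improved. For the exponential integrator it is attained by a point mass, already in KL (Appendix~\ref{app:below}).
\item The weight used in practice is the likelihood ratio $\bar\rho$ of the $N+1$ grid values. It is a conditional expectation of $\rho$ under $\QQ$, so the upper bounds apply to it. Every infinite moment of $\rho$ below is proved for $\bar\rho$ itself.
\item By the von Bahr--Esseen inequality \cite{vBE}, the average of $n$ independent weights is within $O(n^{-(1-1/\al)})$ of $1$ in $L^\al$. This approaches the Monte Carlo rate, uniformly in the data.
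\end{itemize}
\end{remark}

Initialization and score errors can be added. For the latter we replace the mean-square assumption of \cite{CLL} by an exponential moment, in the spirit of \cite{YW}.

\begin{corollary}\label{cor:full}
Take $\al,h$ as in Theorem~\ref{thm:below}, and let $P$ be supported in $B_R(0)$. Let $\widehat\QQ$ be the law of the scheme started from $\cN(0,I_d)$ with a score estimate $\mathsf s$. Put $\mathcal S=\sum_k(t_k-t_{k+1})\|\mathsf s(x_{t_k},t_k)-\nabla\log p_{t_k}(x_{t_k})\|^2$. Suppose that $\lambda^{-1}\log\EE e^{\lambda\mathcal S}\le\epsilon_{\rm sc}^2\le2-\al$ for $\lambda=C/(2-\al)^2$. Then
\[
D_\al(\PP\|\widehat\QQ)\lesssim\Big(\frac{R^2}{2-\al}+d\Big)e^{-T}+\epsilon_{\rm sc}^2+d\La h .
\]
The same bound holds for the divergence of $p_\delta$ from the law of the output.
\end{corollary}

\subsection{Results at Order Two and Above}

Let $P_*$ be the distribution on $\RR$ proportional to $\sum_{j\ge1}e^{-2^j}(\delta_{12\cdot2^j}+\delta_{14\cdot2^j})$. It has exponential tails.

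\begin{theorem}\label{thm:above}\leavevmode
\begin{enumerate}
\item[(a)] There are universal constants $d_0,h_0$ such that, for $d\ge d_0$ and every regular grid with $e^{-\La}\le h\le h_0$, some $P$ with exponential tails has $\EE_\QQ\rho^2=\infty$.
\item[(b)] For $\al>2$ there is $c_\al>0$ such that the following holds on every grid with $\max\{h,e^{-\La}\}\le c_\al$. If $P=P_*$, then $D_\al(\PP\|\QQ)=\infty$. If $P$ is uniform on $\{-R,R\}$ and $N\le c_\al R^2/\delta$, then $D_\al(\PP\|\QQ)\ge c_\al R^2/\delta$.
\item[(c)] If $\al\ge2$, $P$ is supported in $B_R(0)$ and $\al^2h(R^2/\delta+d\La)\le c$, then $D_\al(\PP\|\QQ)\le C\al d\La h$.
\end{enumerate}
\end{theorem}

By (b) and (c), the dependence on $R^2/\delta$ above order two is linear up to the factor $\La$. Since $e^{-\La}\asymp\delta e^{-T}$, the condition $h\ge e^{-\La}$ in (a) only excludes grids with more than about $\La e^T/\delta$ steps.

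\paragraph{The Exact Critical Order.}
For $\al>1$ and $\tau>\al\eta_k$, put
\begin{equation}\label{eq:f}
f_k(\tau)=\tau-(2-\al)\eta_k+\frac{(\al-1)^2\eta_k^2}{\tau-\al\eta_k},
\end{equation}
and define, backwards in $k$,
\begin{equation}\label{eq:rec}
\tau_N=0,\qquad \tau_k'=\max\{\tau_{k+1},(2\al-1)\eta_k\},\qquad \tau_k=f_k(\tau_k').
\end{equation}

\begin{theorem}\label{thm:exact}
Consider DDPM on any grid.
\begin{enumerate}
\item[(a)] If $\al\tau_0<s_0$, then $\sup_P\EE_\QQ\rho^\al<\infty$ in every dimension.
\item[(b)] If $\al\tau_0>s_0$ and $d\ge N$, then $\EE_\QQ\rho^\al=\infty$ for some $P$ with exponential tails.
\item[(c)] The conclusion of (a) holds whenever $1<\al\le2/(1+\sqrt h)$. If $\al>2/(1+\sqrt h)$ and $\eta_k/s_{k+1}=h$ for all $k$, then $\al\tau_0>s_0$ for all large $N$.
\end{enumerate}
\end{theorem}

At $\al=2$ the recursion gives $\tau_k^2\le\tau_{k+1}^2+16\eta_k^2$, so $\tau_0\le4S\sqrt h$. Hence DDPM regains a finite variance once $h<e^{-2\La}/64$, and Theorem~\ref{thm:above}(a) needs some lower bound on $h$.

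\paragraph{Restoring Higher Moments.}
The infinite moments come from exponentially rare paths, and a defensive mixture \cite{Hes} removes them. One score-free transition rule serves for all data.

\begin{proposition}\label{prop:repair}
Let $\al\ge2$ and $h\le c/(\al^4d\La)$. There is a path law $\GG$, started from $p_T$, whose linear Gaussian dynamics depend only on $\al$ and the grid, such that $D_\al\big(\PP\,\|\,(1-h)\QQ+h\GG\big)\le C\al d\La h$ for every $P$.
\end{proposition}

\subsection{Result for Novikov's Condition}

\begin{theorem}\label{thm:nov}\leavevmode
\begin{enumerate}
\item[(a)] If $0<\theta<\frac18$ and $h\le c(1-8\theta)^2/(d\La)$, then $\log\EE e^{\theta\cA}\le Cd\La h$ for every $P$.
\item[(b)] If $P=P_*$ and $2\theta(2-h)^2(1-e^{-\La})>1$, then $\EE e^{\theta\cA}=\infty$.
\end{enumerate}
In particular, $P_*$ violates Novikov's condition on every grid with $h\le\frac12$, and the constant $\frac18$ cannot be increased.
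\end{theorem}

\section{Proof sketches}

This section is informal; complete proofs are in Appendices~\ref{app:ingredients} and~\ref{app:proofs}. With the signal-to-noise ratio as time, the reverse process is $\dd Y=m_s\,\dd s+\dd B$, where $m_s$ is the mean of the posterior $\mu_s$ of $X$. DDPM freezes $m_s$, and the exponential integrator is a small perturbation of DDPM.

\subsection{Where the thresholds come from (Theorems~\ref{thm:above} and~\ref{thm:nov})}

Let $X=\pm R$ with $R$ large, so that $m_s\approx R\operatorname{sign}(Y_s)$. Call the negative log-probability of a path its cost. Under $\PP$, staying near $0$ costs $R^2/2$ per unit time, and oscillating there at speed $R$ costs another $R^2/2$. Now take the path that always moves against the frozen drift. Under $\QQ$ it costs $(2R)^2/2$, twice its cost under $\PP$. It therefore contributes about $\exp((\al-2)R^2S)$ to $\EE_\QQ\rho^\al$.

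For Novikov's condition, take a path that is barely positive at the grid times and barely negative between them. It accumulates $\cA$ at rate $4R^2$ for a cost of $R^2/2$, and the ratio is $1/8$.

\subsection{No distribution is worse (Theorem~\ref{thm:below})}

We compare both laws with a third process, whose drift $c_k$ is a running average of its own past velocities. The potential is
\[
V_s(\tau,c)=\log\int e^{\tau\|x-c\|^2/2}\,\mu_s(\dd x).
\]
The update of the center $c_k$ exactly cancels the linear term in Bayes' rule. As a result, the density of $\PP$ relative to the third process is at most about $\exp(-\frac12\sum_k\eta_k\|m_k-c_k\|^2)$ along every path. The $\al$th moment then carries the exponent $\frac{\al(\al-2)}2\sum_k\eta_k\|m_k-c_k\|^2$, which is negative for $\al<2$. This gives a crude bound $e^{O(d\La)}$. A separate argument gives the sharp bound outside an event of probability $e^{-\Omega(1/h)}$, and H\"older's inequality joins the two.

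\subsection{The exact order (Theorem~\ref{thm:exact})}

Optimizing $\tau$ at each step gives \eqref{eq:rec}. The potential argument loses nothing to leading order if all atoms still in contention are equidistant from $c_k$. We build a simplex inscribed in a sphere, together with a path that eliminates one vertex per step while the remaining vertices stay tied.

\section{Conclusion}

The distribution-free analysis of SGM extends from the mean of $\log\rho$ to all moments of $\rho$ of order below two, and it stops there. We have not decided whether the variance can be infinite in dimensions below $d_0$, nor the boundary case $\al\tau_0=s_0$. It would also be interesting to know whether multistep schemes have a larger critical order.

\appendix

\section{Main Proof Ingredients}\label{app:ingredients}

\subsection{Localization Coordinates}

Put $s=1/(e^t-1)$, $z_s=e^{t/2}x_t$ and $Y_s=sz_s$. Under $\PP$ we have $Y_s=sX+W_s$, with $W$ a Brownian motion independent of $X$ (see \cite{Mon}). Given $\cF_s=\sigma(Y_r:s_0\le r\le s)$, the law of $X$ is
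\[
\mu_s(\dd x)\propto e^{\langle Y_s,x\rangle-s\|x\|^2/2}P(\dd x).
\]
Let $m_s$ be its mean. Whatever $P$ is, $\sqrt s(z_s-X)$ is a standard Gaussian vector, so $m_s-z_{s_0}$ is an $L^2$ martingale. A subscript $k$ refers to time $s_k$, and inside a time integral $k$ is the index with $s\in[s_k,s_{k+1})$.

Let $g(s)=\sqrt{s(1+s)}$. Then $|\dd s/\dd t|=g^2$, the score is $g(s)(m_s-z_s)$, and \eqref{reverse} becomes $\dd Y=(z+b/g)\,\dd s+\dd B$. So the drift of $Y$ is $m_s$ under $\PP$ and $\hat m_s=m_k+e_s$ under $\QQ$. Here $e_s=0$ for DDPM, while for the exponential integrator
\begin{equation}\label{eq:e}
e_s=z_s-z_k-\Big(1-\frac{g(s_k)}{g(s)}\Big)(m_k-z_k),\qquad \|e_s\|\le\|z_s-z_k\|+h\|m_k-z_k\|,
\end{equation}
because $s_k/s\le g(s_k)/g(s)\le1$. Integrating over one step, under $\QQ$,
\begin{equation}\label{eq:kernel}
Y_{k+1}-Y_k\mid\cF_k\ \sim\ \cN\big(\eta_k[m_k+\omega_k(m_k-z_k)],\ \kappa_k\eta_kI_d\big),\qquad \omega_k,\ \kappa_k-1\in[0,2h].
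\end{equation}
For DDPM, $\omega_k=0$ and $\kappa_k=1$. For the exponential integrator, $\kappa_k=s_{k+1}/s_k$ and $1+\omega_k=\frac{s_{k+1}}{\eta_k}\int_{s_k}^{s_{k+1}}\frac{g(s_k)}{sg(s)}\dd s$. Both schemes commute with translations of the data.

All these drifts are bounded along each continuous path. A law of diffusion type whose drift has almost surely finite energy, both under itself and under Wiener measure, is equivalent to Wiener measure with the Girsanov density \cite[Theorem 7.7]{LS}. Hence, under $\PP$,
\begin{equation}\label{eq:girsanov}
\log\rho=\int_{s_0}^S\langle m_s-\hat m_s,\dd B_s\rangle+\tfrac12\cA,\qquad \cA=\int_{s_0}^S\|m_s-\hat m_s\|^2\dd s .
\end{equation}
Write $\rho_D$ and $\cA_D$ for the DDPM versions. Given the grid values, both $\PP$ and DDPM interpolate by Brownian bridges. So $\rho_D=\prod_k\rho_k$, where $\rho_k$ is the ratio of the one-step transition densities.

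\begin{lemma}\label{lem:rem}
Let $\cE=\int_{s_0}^S\|e_s\|^2\dd s$. For $0\le\lambda\le1/(32\La h)$ we have $\log\EE e^{\lambda\cE}\le12\lambda d\La h$.
\end{lemma}
\begin{proof}
The vector $z_s-z_k$ is centered Gaussian with variance $1/s_k-1/s\le2h/s$ per coordinate. By \eqref{eq:e}, $s\|e_s\|^2\le4h\|G\|^2+4h^2\EE[\|G'\|^2\mid\cF_k]$ for standard Gaussian vectors $G,G'$. Since $\EE e^{\|G\|^2/4}=2^{d/2}$, the inequalities of Cauchy--Schwarz and Jensen give $\EE\exp(s\|e_s\|^2/(32h))\le2^{d/2}$. Jensen's inequality for the probability measure $\dd s/(\La s)$ then gives $\EE\exp(\cE/(32\La h))\le2^{d/2}$. Smaller $\lambda$ follow by Jensen's inequality again.
\end{proof}

\subsection{A Potential with a Moving Center}

Recall that $V_s(\tau,c)=\log\int e^{\tau\|x-c\|^2/2}\mu_s(\dd x)$. It is nonnegative and increasing for $\tau\ge0$. By Jensen's inequality, for $p\ge1$ and $p\tau<s_0$,
\begin{equation}\label{eq:init}
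\EE\,e^{pV_{s_0}(\tau,z_0)}\le\EE\,e^{p\tau\|X-z_0\|^2/2}=(1-p\tau/s_0)^{-d/2}.
\end{equation}

\begin{lemma}\label{lem:step}
Consider a step from $s$ to $s+\eta$ and an $\cF_s$-measurable center $c\in\RR^d$. Let $\tau'\ge\eta$ and $w:=\tau-\tau'+\eta\ge0$. Put
\[
\xi=Y_{s+\eta}-Y_s-\eta c,\qquad c'=c+\xi/\tau',
\]
and let $L$ be the density of the $\PP$-law of $\xi$ given $\cF_s$ with respect to $\cN(0,\eta I_d)$. Then
\[
\log L+V_{s+\eta}(\tau',c')\le V_s(\tau,c)-\frac w2\|m_s-c\|^2+\frac{\|\xi\|^2}{2\tau'} .
\]
\end{lemma}
\begin{proof}
Bayes' rule reads $L\,\mu_{s+\eta}(\dd x)=e^{\langle x-c,\xi\rangle-\eta\|x-c\|^2/2}\mu_s(\dd x)$. Moreover,
\[
\frac{\tau'}2\|x-c'\|^2=\frac{\tau'}2\|x-c\|^2-\langle x-c,\xi\rangle+\frac{\|\xi\|^2}{2\tau'} .
\]
The linear terms cancel, so the left side of the claim equals $V_s(\tau'-\eta,c)+\|\xi\|^2/(2\tau')$. The function $V_s(\cdot,c)$ is convex, with slope $\frac12\int\|x-c\|^2\dd\mu_s\ge\frac12\|m_s-c\|^2$ at $0$. Hence $V_s(\tau'-\eta,c)\le V_s(\tau,c)-\frac w2\|m_s-c\|^2$.
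\end{proof}

We always iterate the lemma from $c_0=z_0$, taking $c'$ as the next center. Let $\GG$ be the law that starts like $\PP$ and has the current center as its drift. Under $\GG$ the vectors $\xi$ are independent centered Gaussians, independent of $Y_{s_0}$, and $\dd\PP/\dd\GG$ is the product of the factors $L$.

\begin{proposition}\label{prop:super}
Let $\al>1$. Suppose nonnegative numbers $\tau_k,\tau_k'$ satisfy $\tau_k'\ge\tau_{k+1}$, $\tau_k'>\al\eta_k$, $f_k(\tau_k')\le\tau_k$ and $\al\tau_0<s_0$. Then for every $P$,
\[
\EE\rho_D^{\beta}\le(1-\al\tau_0/s_0)^{-d/2}\prod_k(1-\al\eta_k/\tau_k')^{-d/2}.
\]
\end{proposition}
\begin{proof}
Fix $k$, drop it from $\eta,\tau,\tau'$, and put $a=m_k-c_k$. Lemma~\ref{lem:step} applies because $\tau\ge f_k(\tau')\ge\tau'-\eta$. The DDPM step has density $e^{\langle a,\xi\rangle-\eta\|a\|^2/2}$ with respect to the step of $\GG$. Writing $V_k=V_{s_k}(\tau_k,c_k)$, we get
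\begin{align*}
\EE_\QQ\big[\rho_k^\al e^{\al V_{k+1}}\mid\cF_k\big]
&\le e^{\al V_k+(\beta\eta-\al w)\|a\|^2/2}\ \EE_{\xi\sim\cN(0,\eta I_d)}\,e^{\al\|\xi\|^2/(2\tau')-\beta\langle a,\xi\rangle}\\
&=e^{\al V_k}\Big(1-\frac{\al\eta}{\tau'}\Big)^{-d/2}\exp\Big(\frac{\|a\|^2}2\Big[\beta\eta-\al w+\frac{\beta^2\eta\tau'}{\tau'-\al\eta}\Big]\Big).
\end{align*}
The bracket equals $\al(f_k(\tau')-\tau)\le0$. Iterate, and use $V_N\ge0$ and \eqref{eq:init}.
\end{proof}

\begin{lemma}\label{lem:crude}
Let $0<\ep\le\frac12$ and $h\le c\ep^2/\La$. For both schemes and every $P$,
\[
\EE\rho^{1-\ep}\le e^{Cd\La/\ep},\qquad \EE e^{(1-\ep)\cA/8}\le e^{Cd\La/\ep}.
\]
\end{lemma}
\begin{proof}
We first show, for $0<\nu\le\frac14$ and $h\le\nu^2/8$, that
\begin{equation}\label{eq:crudeD}
\EE\rho_D^{1-2\nu}\le e^{3d\La/\nu},\qquad \EE e^{(1-2\nu)\cA_D/8}\le e^{5d\La/\nu}.
\end{equation}
We use $(1-x)^{-d/2}\le e^{dx}$ for $0\le x\le\frac12$.

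\emph{The ratio.} Apply Proposition~\ref{prop:super} with $\al=2-2\nu$, $\tau_k=\nu s_k$ and $\tau_k'=\tau_{k+1}$. This is allowed since $f_k(\tau_k')-\tau_k\le\eta_k\big(-\nu+h/(\nu-2h)\big)\le0$. The resulting bound is at most $2^{d/2}e^{2d\La/\nu}$.

\emph{The energy.} Let $\theta=(1-2\nu)/8$. We have $\cA_D=\int_0^1\sum_k\eta_k\|m_{s_k+v\eta_k}-m_k\|^2\dd v$, so by Jensen's inequality it suffices to treat a fixed $v\in(0,1)$. Split step $k$ at $s_k+v\eta_k$. Apply Lemma~\ref{lem:step} to the two substeps, with successive parameters
\[
\nu s_k,\qquad \bar\tau=\nu s_k+v\eta_k-\tfrac{1-\nu}2\eta_k,\qquad \nu s_{k+1}.
\]
Both substeps have $w=(1-\nu)\eta_k/2$ and $\tau'\ge\nu s_{k+1}/2$. Let $a,\bar a$ be the values of $m-c$ at their starting times, and let $\xi$ belong to the first. Then $m_{s_k+v\eta_k}-m_k=\bar a-a+\xi/\bar\tau$, so
\begin{align*}
\theta\eta_k\|m_{s_k+v\eta_k}-m_k\|^2&\le2\theta(1+\nu)\eta_k(\|a\|^2+\|\bar a\|^2)+\frac{2\theta\eta_k}{\nu\bar\tau^2}\|\xi\|^2\\
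&\le\frac w2(\|a\|^2+\|\bar a\|^2)+\frac{\|\xi\|^2}{2\bar\tau}.
\end{align*}
Summing Lemma~\ref{lem:step} over all substeps gives the pathwise bound
\[
\frac{\dd\PP}{\dd\GG}\exp\Big(\theta\sum_k\eta_k\|m_{s_k+v\eta_k}-m_k\|^2\Big)\le\exp\Big(V_{s_0}(\nu s_0,z_0)+\sum_{\rm substeps}\frac{\|\xi\|^2}{\tau'}\Big).
\]
The $\GG$-expectation of the right side is at most $2^{d/2}e^{4d\La/\nu}$. This proves \eqref{eq:crudeD}.

\emph{The exponential integrator.} We have $\cA\le(1+\frac\ep4)\cA_D+\frac5\ep\cE$ and $(1-\ep)(1+\frac\ep4)^2\le1-\frac\ep2$. The second claim follows from H\"older's inequality with exponents $1+\frac\ep4$ and $1+\frac4\ep$, together with \eqref{eq:crudeD} and Lemma~\ref{lem:rem}.

For the first claim, \eqref{eq:girsanov} gives $\rho=\rho_De^U$ with $U=-\int\langle e_s,\dd B_s\rangle-\int\langle m_s-m_k,e_s\rangle\dd s+\frac12\cE$. For $1\le p\le2/\ep$,
\[
pU\le\Big(-p\int\langle e_s,\dd B_s\rangle-\tfrac32p^2\cE\Big)+\tfrac1{48}\cA_D+14p^2\cE .
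\]
Apply H\"older's inequality with three equal exponents. The first factor is the expectation of an exponential supermartingale. The other two are bounded by \eqref{eq:crudeD} and Lemma~\ref{lem:rem}. Thus $\EE e^{pU}\le e^{Cd\La}$. Finally, with $r=\frac{1-\ep}{1-\ep/2}$ and $p=\frac{1-\ep}{1-r}\in[1,2/\ep]$, we have $\EE\rho^{1-\ep}\le(\EE\rho_D^{1-\ep/2})^r(\EE e^{pU})^{1-r}$.
\end{proof}

\subsection{Exponential Moments on Typical Paths}

\begin{lemma}\label{lem:typical}
Let $\theta\ge1$ and $\theta d\La h\le c$. There is an event $\Omega_\theta$ with
\[
\PP(\Omega_\theta^c)\le e^{Cd\La-c/(\theta h)},\qquad \EE[e^{\theta\cA};\Omega_\theta]\le e^{C\theta d\La h},\qquad \EE[\rho^{\sqrt\theta/2};\Omega_\theta]\le e^{C\theta d\La h}.
\]
If $P$ is supported in $B_R(0)$ and $\theta hR^2S\le c$, then $\PP(\Omega_\theta)=1$.
\end{lemma}
\begin{proof}
Put $\Psi_s=s\,\EE[\|X-m_k\|^2\mid\cF_s]$, $K=1/(96\theta h)$ and $\Omega_\theta=\{\sup_s\Psi_s\le K\}$. For bounded data $\Psi_s\le4R^2S$, which gives the last claim.

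\emph{Probability of $\Omega_\theta$.} Let $s_*=2^is_0$ and $G=\sqrt{s_*}(X-z_{s_*})$. On every step with $s_k\in[s_*,2s_*)$ we have $s\le4s_*$, and therefore $\Psi_s\le16\sup_{r\ge s_*}\EE[\|G\|^2\mid\cF_r]$. Apply Doob's inequality to $\EE[e^{\|G\|^2/4}\mid\cF_r]$ and sum over $i$. This gives $\PP(\Omega_\theta^c)\le3\La\,2^{d/2}e^{-K/64}$.

\emph{Expected remaining energy.} This is a conditional version of the argument in \cite{BDDD}. Let $A_s$ be the part of $\cA_D$ accumulated by time $s$. Fix $s$ and put $M(r)=\EE[\|X-m_r\|^2\mid\cF_s]$ for $r\ge s$. This function is nonincreasing, and $sM(s)\le\Psi_s$. Comparing $m_r$ with the estimator $(Y_r-Y_s)/(r-s)$ gives $M(r)\le d/(r-s)$. Hence $\int_s^SM\le\Psi_s+d\La$.

The current step contributes at most $\eta_k\Psi_s/s\le2h\Psi_s$ to $\EE[A_S-A_s\mid\cF_s]$. By orthogonality of martingale increments, a later step $j$ contributes at most $2hs_j(M(s_j)-M(s_{j+1}))$. Summation by parts gives
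\[
\EE[A_S-A_s\mid\cF_s]\le2h\Psi_s+2h\Big(sM(s)+\int_s^SM\Big)\le6h\Psi_s+2d\La h .
\]
Since $\EE\Psi_{s_0}\le d$, we also have $\EE A_S\le8d\La h$.

\emph{Exponentiation.} We use Garsia's argument \cite{Gar}. Let $\sigma=\inf\{s:\Psi_s>K\}\wedge S$ and $\lambda=4\theta$. Then $A_\sigma\le K\La$ is bounded, and $\lambda\,\EE[A_\sigma-A_s\mid\cF_s]\le\frac12$ on $\{s<\sigma\}$. Take expectations in
\[
e^{\lambda A_\sigma}-1=\lambda A_\sigma+\lambda^2\int_{s_0}^\sigma(A_\sigma-A_s)\,e^{\lambda A_s}\dd A_s .
\]
The last term contributes at most $\frac12(\EE e^{\lambda A_\sigma}-1)$. So $\EE e^{4\theta A_\sigma}\le1+64\theta d\La h$. On $\Omega_\theta$ we have $\cA\le2A_\sigma+2\cE$. Cauchy--Schwarz and Lemma~\ref{lem:rem} now bound $\EE[e^{\theta\cA};\Omega_\theta]$.

Finally let $p=\sqrt\theta/2\ge\frac12$. By \eqref{eq:girsanov}, $\rho^{2p}e^{-(2p^2+p)\cA}$ is the terminal value of an exponential supermartingale. Since $2p^2+p\le\theta$, Cauchy--Schwarz gives $\EE[\rho^p;\Omega_\theta]\le\EE[e^{\theta\cA};\Omega_\theta]^{1/2}$.
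\end{proof}

\subsection{From Deterministic Paths to Infinite Moments}

Let $\Sigma\subset\RR^d$ be a finite set of unit vectors. A \emph{labelled path} consists of points $y_0=0,y_1,\dots,y_N$ and labels $x(k)\in\arg\max_{x\in\Sigma}\langle x,y_k\rangle$. Write $\Delta y_k=y_{k+1}-y_k$ and $\hat x(k)=x(k)+\omega_k(x(k)-y_k/s_k)$. The costs of the path under $\PP$ and $\QQ$ are
\[
I=\frac{s_0}2+\sum_k\frac{\|\Delta y_k-\eta_kx(N)\|^2}{2\eta_k},\qquad
J=\frac{s_0}2+\sum_k\frac{\|\Delta y_k-\eta_k\hat x(k)\|^2}{2\kappa_k\eta_k}.
\]
Write $J_D$ for the DDPM value of $J$. By \eqref{eq:kernel},
\begin{equation}\label{eq:JJ}
|J-J_D|\le ChS\qquad\text{if }\|\Delta y_k\|\le4\eta_k\text{ for all }k .
\end{equation}

\begin{lemma}\label{lem:laplace}
Suppose a labelled path has $\beta J>\al I$, and let $b\ge1$ satisfy $\|y_k\|<bs_k$ for all $k$. Fix a unit vector $u$ and let
\[
P\ \propto\ \sum_{j\ge1}e^{-2^j}\sum_{x\in\Sigma}\delta_{2^j((4b+5)u+x)} .
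\]
Then $P$ has exponential tails, and $\EE_\QQ\rho^\al\ge\EE_\QQ\bar\rho^\al=\infty$.
\end{lemma}
\begin{proof}
The tail claim is clear. Replace each $y_k$ by $y_k+\iota x(k)$ with $\iota>0$. Then $x(k)$ is the unique point of $\Sigma$ nearest to $y_k/s_k$. Replace the term $s_0/2$ by $\|y_0-s_0x(N)\|^2/(2s_0)$ in $I$, and by $\|y_0-s_0x(0)\|^2/(2s_0)$ in $J$. For small $\iota$ both strict hypotheses persist.

Let $R=2^j$, and translate the data so that the $j$th group of atoms is $R\Sigma$. Every other atom then has norm at least $(2b+2)R$. Consider grid values with $\|Y_k-Ry_k\|\le1$ for all $k$. They form a set of fixed positive volume. In what follows, implied constants do not depend on $j$.

On this set $\|z_k\|\le bR$ for large $j$. The atom $Rx(k)$ is nearer to $z_k$ than every other atom, by a margin proportional to $R$, and its mass is $e^{-R-O(1)}$. Hence $m_k=Rx(k)+o(1)$. The density of $Y_{s_0}$ is at most the Gaussian term of the nearest atom. By \eqref{eq:kernel}, the joint density $q$ of the grid values under $\QQ$ thus satisfies $q\le e^{-R^2J+O(R)}$. Keeping only the event $X=Rx(N)$, their density under $\PP$ satisfies $p\ge e^{-R^2I-O(R)}$. So
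\[
\EE_\QQ\bar\rho^\al=\int p^\al q^{-\beta}\ge e^{R^2(\beta J-\al I)-O(R)},
\]
and we let $j\to\infty$.
\end{proof}

The distribution $P_*$ is the case $\Sigma=\{\pm1\}$, $b=2$. The next lemma builds the extremal configuration.

\begin{lemma}\label{lem:simplex}
Let $\tau_k,\tau_k'$ be given by \eqref{eq:rec}, and let $0\le k_0<N$. There are unit vectors $x_{k_0},\dots,x_N$ and points $y_{k_0}=0,y_{k_0+1},\dots,y_N$ in $\RR^{N-k_0}$ such that $\langle x_k,y_k\rangle=\max_j\langle x_j,y_k\rangle\ge0$, $\|\Delta y_k\|\le2\al\eta_k$, and
\[
\sum_{k=k_0}^{N-1}\frac{\beta\|\Delta y_k-\eta_kx_k\|^2-\al\|\Delta y_k-\eta_kx_N\|^2}{2\eta_k}=\frac{\al\tau_{k_0}}2 .
\]
\end{lemma}
\begin{proof}
Let $u_{k_0},\dots,u_{N-1}$ be orthonormal and put $\gamma_k=\beta\eta_k/(\tau_k'-\al\eta_k)\in(0,1]$. Starting from $r_{k_0}=1$ and $c_{k_0}=0$, define
\begin{align*}
x_k&=c_k+r_ku_k,& c_{k+1}&=c_k-\gamma_kr_ku_k,\\
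r_{k+1}&=r_k\sqrt{1-\gamma_k^2},& \Delta y_k&=\eta_kc_k-\tau_k'\gamma_kr_ku_k,
\end{align*}
and $x_N=c_N$. If $\tau_k'\ne\tau_{k+1}$, then $\gamma_k=1$ and $r_{k+1}=0$. In particular $r_N=0$. Since $\gamma_i^2r_i^2=r_i^2-r_{i+1}^2$, we have $\|x_j-c_k\|=r_k$ for $j\ge k$. Taking $k=k_0$ shows that the $x_j$ are unit vectors.

The $u_i$-coordinate of $x_j$ is $-\gamma_ir_i$ for $j>i$, and is nonnegative for $j\le i$. The point $y_k$ is a combination of the $u_i$ with $i<k$, with nonpositive coefficients. So $x_k$ maximizes $\langle\cdot,y_k\rangle$, and the maximum is nonnegative. The speed bound follows from $\|c_k\|\le1$ and $\tau_k'\gamma_k=\eta_k(\beta+\al\gamma_k)$.

Using this last identity and dropping the index, the $k$th summand is
\[
\frac{r^2}{2\eta}\Big[\beta(\tau'\gamma+\eta)^2-\al\big(\tau'^2\gamma^2-2\eta\tau'\gamma^2+\eta^2\big)\Big]=\frac{r^2}2\big[\beta\tau'\gamma-\eta+\al\tau'\gamma^2\big].
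\]
By \eqref{eq:f}, $\al\tau_k=\al\tau'-\eta+\beta\tau'\gamma$. The summand is therefore $\frac\al2(\tau_kr_k^2-\tau_k'r_{k+1}^2)=\frac\al2(\tau_kr_k^2-\tau_{k+1}r_{k+1}^2)$, and the sum telescopes.
\end{proof}

\section{Proofs for the Main Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:below}, Theorem~\ref{thm:nov}(a) and Corollary~\ref{cor:full}}\label{app:below}

\paragraph{Proof of Theorems~\ref{thm:below} and~\ref{thm:nov}(a).}
Let $(Z,\ep)$ be $(\rho,\,2-\al)$ or $(e^{\cA/8},\,1-8\theta)$. By monotonicity in $\al$ and $\theta$ we may assume $\ep\le\frac12$. Lemma~\ref{lem:typical} gives $\EE[Z;\Omega_4]\le e^{Cd\La h}$. Put $r=\frac{1-\ep}{1-\ep/2}$, so that $1-r\ge\ep/2$. By H\"older's inequality and Lemma~\ref{lem:crude},
\[
\EE Z^{1-\ep}\le\EE[Z;\Omega_4]^{1-\ep}+\big(\EE Z^{1-\ep/2}\big)^r\,\PP(\Omega_4^c)^{1-r}\le e^{Cd\La h}+\exp\Big(\frac{Cd\La}\ep-\frac{c\ep}h\Big).
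\]
When $h$ is at most a small enough multiple of $\ep^2/(d\La)$, the last term is at most $e^{-c\ep/(2h)}\lesssim h^2/\ep^2\le h$. Take logarithms. \qed

\paragraph{Optimality of the rate.}
For a point mass, $m_s-\hat m_s=-e_s$. Given $\cF_k$, the vector $e_s$ in \eqref{eq:e} has covariance $(s-s_k)s^{-2}I_d$. Thus $\KL(\PP\|\QQ)\ge\frac d4\sum_k(\eta_k/s_{k+1})^2\ge d\La^2/(16N)$.

\paragraph{Proof of Corollary~\ref{cor:full}.}
Again assume $\ep=2-\al\le\frac12$. Let $\widetilde\QQ$ use the estimated score but start from $p_T$. The score error adds to $e_s$ a term of total energy at most $4\mathcal S$, because $g$ changes by a factor of at most $2$ within a step. By Cauchy--Schwarz, the enlarged $\cE$ satisfies $\log\EE e^{\lambda'\cE}\lesssim\lambda'(d\La h+\epsilon_{\rm sc}^2)$ for $\lambda'\le\min\{\lambda/16,\,1/(128\La h)\}$.

The proofs of Lemma~\ref{lem:crude}, and of Lemma~\ref{lem:typical} at $\theta=4$, use $e_s$ only through such a bound with $\lambda'\lesssim\ep^{-2}$. In the former, the new term $\epsilon_{\rm sc}^2/\ep^2\le1/\ep$ is absorbed. The argument above therefore gives $D_{2-\ep/2}(\PP\|\widetilde\QQ)\lesssim d\La h+\epsilon_{\rm sc}^2$.

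Changing the initial law multiplies the likelihood ratio by the density of $p_T$ relative to $\cN(0,I_d)$. By H\"older's inequality,
\[
D_\al(\PP\|\widehat\QQ)\le D_{2-\ep/2}(\PP\|\widetilde\QQ)+D_{1+2/\ep}\big(p_T\,\|\,\cN(0,I_d)\big).
\]
For $q>1$ and $\sigma\le1$, a Gaussian integral gives $D_q(\cN(v,\sigma^2I_d)\|\cN(0,I_d))\le\frac q2\|v\|^2-\frac d2\log\sigma^2$. The law $p_T$ is a mixture of such Gaussians with $\|v\|^2\le R^2e^{-T}$ and $\sigma^2=1-e^{-T}$. The bound passes to mixtures by convexity of $x\mapsto x^q$. The claim about the output follows from data processing. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Part (a) is Proposition~\ref{prop:super}. For (b), Lemma~\ref{lem:simplex} with $k_0=0$ gives a labelled path with $\beta J_D-\al I=(\al\tau_0-s_0)/2>0$, and Lemma~\ref{lem:laplace} applies.

For (c), put
\[
\zeta=\al h+2\beta\sqrt h-(2-\al)=(1+\sqrt h)\big(\al(1+\sqrt h)-2\big).
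\]
If $\zeta\le0$, let $\nu=\al h+\beta\sqrt h\le\sqrt h$. Then $f_k(\nu s_{k+1})-\nu s_k\le\zeta\eta_k\le0$ and $\al\nu\le\al\sqrt h<1$. So Proposition~\ref{prop:super} applies with the parameters $\nu s_k$.

If $\zeta>0$ and $\eta_k=hs_{k+1}$, let $\nu=\tau_k'/s_{k+1}\ge\tau_{k+1}/s_{k+1}$. By the AM--GM inequality,
\[
(1-h)\Big(\frac{\tau_k}{s_k}-\nu\Big)=h\Big(\nu+\frac{\beta^2h}{\nu-\al h}-(2-\al)\Big)\ge h\zeta .
\]
Hence $\tau_0/s_0\ge Nh\zeta$, which exceeds $1/\al$ for large $N$. \qed

\subsection{Proof of Theorem~\ref{thm:above}}

\paragraph{Part (a).}
Let $n$ be a large universal constant, and put $d_0=n+1$, $h_0=1/(4n)$ and $k_0=N-n$. Then $k_0\ge1$, because $N\ge\La/(2h)$. Apply Lemma~\ref{lem:simplex} with $\al=2$. Let $\Sigma$ consist of its vectors and of $\pm u_*$, where the unit vector $u_*$ is orthogonal to the space used in that lemma.

From time $s_{k_0}$ on, use the path and labels of the lemma. The labels remain maximizers, since $\langle\pm u_*,y_k\rangle=0$. Before that time, keep the path on the line through $u_*$, with a maximizing label $x(k)\in\{\pm u_*\}$, as follows.
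\begin{itemize}
\item For $k<k_0-1$, set $\Delta y_k=-\eta_kx(k)$. Such a step adds $2\eta_k$ to $J_D$ and $\eta_k$ to $I$, so it does not change $J_D-2I$.
\item For $k=k_0-1$, set $\Delta y_k=-y_k$. By induction and regularity, $\|y_k\|\le\max_{j<k}\eta_j\le2\eta_k$. This step lowers $J_D-2I$ by at most $5\eta_k$.
\end{itemize}
By Lemma~\ref{lem:simplex}, \eqref{eq:JJ} and $s_0\le hS$, we get $J-2I\ge\tau_{k_0}-ChS$, with $C$ independent of $n$.

At $\al=2$, the recursion gives $\tau_k\ge\tau_k'+\eta_k^2/\tau_k'$, so $\tau_k^2\ge\tau_{k+1}^2+2\eta_k^2$. For $k\ge k_0$ we have $\eta_k\ge\frac h2(1-h)^nS\ge hS/4$. Hence $\tau_{k_0}\ge\sqrt{2n}\,hS/4$. For large $n$ this gives $J>2I$, and Lemma~\ref{lem:laplace} applies.

\paragraph{Part (b), the distribution $P_*$.}
Take $\Sigma=\{\pm1\}$ and $\Delta y_k=-\eta_kx(k)$ for all $k$. Then $|y_k|<2s_k$, $I=S-s_0/2-|y_N|\le S$ and $J\ge2(S-s_0)-ChS$. So $\beta J-\al I\ge S(\al-2-2\beta e^{-\La}-C\beta h)$, which is positive for small $c_\al$. Apply Lemma~\ref{lem:laplace}.

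\paragraph{Part (b), two points.}
Here $m_s=R\tanh(RY_s)$. Extend both laws to $[0,s_0]$ by the exact dynamics from $Y=0$; this does not change $\rho$. The density of $\PP$ with respect to Wiener measure on $[0,S]$ is $\cosh(RY_S)e^{-R^2S/2}\ge e^{-R^2S/2}$.

Fix $K>1$, put $\ell=K^2/R^2$, and let
\[
\mathcal T=[\max\{s_0,2\ell\},S]\setminus\bigcup_k[s_k-\ell,s_k],\qquad |\mathcal T|\ge S-s_0-(N+3)\ell .
\]
Let $\MM$ be the path law with drift $\phi_s=-m_k\mathbf 1_{\mathcal T}(s)$. By Jensen's inequality,
\[
\log\EE_\QQ\rho^\al=\log\EE_\MM\Big[\Big(\frac{\dd\PP}{\dd\MM}\Big)^{\al}\Big(\frac{\dd\QQ}{\dd\MM}\Big)^{-\beta}\Big]\ge\beta\,\KL(\MM\|\QQ)-\al\,\KL(\MM\|\PP).
\]
Since $|\phi_s|\le R$, the density bound gives $\KL(\MM\|\PP)\le R^2S$. Also,
\[
\KL(\MM\|\QQ)\ge\frac12\EE_\MM\int_{\mathcal T}(2m_k+e_s)^2\dd s\ge\EE_\MM\int_{\mathcal T}\Big[2\Big(1-\frac1K\Big)m_k^2-\frac K2e_s^2\Big]\dd s .
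\]

If step $k$ meets $\mathcal T$, then $s_k\ge\ell$ and the drift vanishes on $[s_k-\ell,s_k]$. So $Y_k$ has density at most $(2\pi\ell)^{-1/2}$ under $\MM$. As $\int\operatorname{sech}^2(Ry)\,\dd y=2/R$, we get $\EE_\MM m_k^2\ge R^2(1-1/K)$.

Under $\MM$ we have $z_s=s^{-1}\int_0^s\phi+B_s/s$. The first term is at most $R$ in absolute value, and it changes by at most $2hR$ within a step. By \eqref{eq:e}, $\EE_\MM e_s^2\lesssim h^2R^2+h/s$. Using $\La\le2Nh\le N$, we conclude that
\[
\frac{\log\EE_\QQ\rho^\al}{R^2S}\ge2\beta\Big(1-\frac1K\Big)^2\Big(1-e^{-\La}-\frac{(N+3)K^2}{R^2S}\Big)-\al-C\beta K\Big(h^2+\frac N{R^2S}\Big).
\]
Choose $K$ large and then $c_\al$ small, recalling that $S\asymp1/\delta$. The right side is then at least $(2\beta-\al)/2=(\al-2)/2$.

\paragraph{Part (c).}
Apply Lemma~\ref{lem:typical} with $\theta=4\beta^2$. The event $\Omega_\theta$ has probability one, so $\log\EE\rho^\beta\lesssim\beta^2d\La h$. \qed

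\subsection{Proof of Theorem~\ref{thm:nov}(b)}

Let $R=2^j$, and translate $P_*$ so that its $j$th pair of atoms is $\{\pm R\}$. Fix $\iota>0$. Choose a Lipschitz function $\psi:[0,S]\to[-1,1]$ with $\psi(0)=0$, with $\psi(s_k)=1$ for all $k$, and with $\psi=-1$ on a set $\mathcal T\subset[s_0,S]$ of measure at least $(1-\iota)(S-s_0)$.

For small $\nu>0$, consider the event that $X=R$ and $\sup_{s\le S}|Y_s-R\nu\psi(s)|\le1$. By the Cameron--Martin formula and the symmetry of the tube, its probability is at least
\[
\exp\Big(-\frac{R^2}2\int_0^S(\nu\psi'-1)^2\dd s-O(R)\Big).
\]
On this event, as in Lemma~\ref{lem:laplace}, $m_k=R+o(1)$ for all $k$, and $m_s=-R+o(1)$ uniformly on $\mathcal T$. By \eqref{eq:e}, $|e_s|\le(h+3\nu/s_0)R+O(1)$. Therefore
\[
\log\EE e^{\theta\cA}\ge R^2\Big[\theta\Big(2-h-\frac{3\nu}{s_0}\Big)^2|\mathcal T|-\frac12\int_0^S(\nu\psi'-1)^2\dd s\Big]-O(R).
\]
As $\nu\to0$ and then $\iota\to0$, the bracket tends to $\theta(2-h)^2(S-s_0)-S/2$, which is positive by hypothesis. Fix $\iota$ and $\nu$ for which it is positive, and let $j\to\infty$. \qed

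\subsection{Proof of Proposition~\ref{prop:repair}}

Let $\GG$ be the law defined after Lemma~\ref{lem:step}, with $\tau=s_k/(4\al)$ and $\tau'=s_{k+1}/(4\al)$ on step $k$. That lemma gives
\[
\log\frac{\dd\PP}{\dd\GG}\le V_{s_0}\Big(\frac{s_0}{4\al},z_0\Big)+\sum_k\frac{2\al\|\xi_k\|^2}{s_{k+1}} .
\]
By \eqref{eq:init} and Gaussian integration, $\EE(\dd\PP/\dd\GG)^{2\beta}=\EE_\GG(\dd\PP/\dd\GG)^{2\al-1}\le e^{9\al^2d\La}$.

Let $\rho'$ be the density of $\PP$ with respect to the mixture, and put $\theta=4\beta^2$. Use $\rho'\le\rho/(1-h)$ on $\Omega_\theta$, and $\rho'\le h^{-1}\dd\PP/\dd\GG$ on its complement. By Lemma~\ref{lem:typical} and Cauchy--Schwarz,
\[
\EE\rho'^{\,\beta}\le(1-h)^{-\beta}e^{C\al^2d\La h}+h^{-\beta}\exp\Big(C\al^2d\La-\frac c{\al^2h}\Big).
\]
When $h$ is at most a small enough multiple of $1/(\al^4d\La)$, both $\al^2d\La$ and $\al\log(1/h)$ are small multiples of $1/(\al^2h)$. The last term is then at most $h$. Take logarithms and divide by $\beta$. \qed

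\end{document}
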